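# The Limits of Adding Clients: Bandits over a Gaussian Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $K$-armed stochastic bandit played for $T$ rounds by $M$ memoryless clients, who report to a learner over one Gaussian multiple-access channel. This is a multi-client version of the model of Mayekar, Scarlett and Tan. For subgaussian rewards with bounded second moment, we prove that the minimax regret is at least of order
$$\min\left\{MT,\ \sqrt{KT\left(M+\frac1{\mathtt{SNR}}\right)}+\frac{MK}{\log(2+M\,\mathtt{SNR})}+M\right\}.$$
We also give a scheme that attains this bound with the last term $M$ replaced by $M\log^*K$. The middle term is an obstruction that a single client never meets: in the worst case, regret is linear for $\Omega(K/\log(2+M\,\mathtt{SNR}))$ rounds, even when there are enough clients to estimate every mean accurately in one round. Its proof splits each channel output into a linear measurement of the means and a low-power remainder, and shows that neither part helps much in solving set disjointness. Consequently, the centralized rate $\sqrt{KMT}$ requires an $\mathtt{SNR}$ that is exponential in $\sqrt{MK/T}$.

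## 1 Introduction

In a *stochastic multi-armed bandit*, a learner repeatedly chooses among $K$ arms with unknown reward distributions and competes with the best arm. With $N\ge K$ pulls and direct access to the rewards, the minimax regret is of order $\sqrt{KN}$ [2, 9].

In distributed applications, remote clients observe the rewards, and the learner sees only what an uplink delivers. Hanna, Yang and Fragouli [5] and Mitra, Hassani and Pappas [12] studied uplinks that carry a few bits per round. Mayekar, Scarlett and Tan [11] replaced the bit budget by an additive white Gaussian noise channel. In their model, one memoryless client transmits with power $P$ against noise of variance $\sigma^2$, and
$$\mathtt{SNR}:=P/\sigma^2 .$$
For rewards with second moment at most $B^2$, they proved a lower bound of $\Omega(\sqrt{KT/(\mathtt{SNR}\wedge1)}+KB)$ and nearly matched it. Thus a constant $\mathtt{SNR}$ already gives one client the centralized rate. They proposed the multi-client setting as a direction for further work.

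When clients share a wireless medium, their signals add. Lee, Barnes and Özgür [10] showed that this superposition makes analog averaging optimal, up to a logarithmic factor, for Gaussian and Bernoulli mean estimation. Jha [6], building on [7], gave lower bounds and a nearly matching digital scheme for convex optimization. For linear bandits, Wang et al. [15] proved a regret upper bound when clients store their data and transmit Gram matrices. None of these works gives a regret lower bound for bandits on a shared channel.

We let $M$ clients of the kind studied in [11] share one channel use per round, and ask two questions.

**Q1:** *How far can additional clients improve on the single-client regret?*

**Q2:** *Which $\mathtt{SNR}$ allows $M$ clients to reach the centralized rate $\sqrt{KMT}$?*

Averaging suggests simple answers. If all clients pull the same arm, the learner observes its mean with variance $1/M+1/(M^2\mathtt{SNR})$, so the channel looks harmless once $\mathtt{SNR}\ge1/M$. We show that this picture is right for $T\gtrsim MK$ and fails for shorter horizons.

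### 1.1 Our Contributions

Write $\log$ for the base-2 logarithm, $\log^*$ for its iterated version, and $\wedge,\vee$ for minimum and maximum. Set
$$L:=\log(2+M\,\mathtt{SNR}),\qquad \Phi:=\sqrt{KT\left(M+\frac1{\mathtt{SNR}}\right)}+\frac{MK}{L}.$$
For constant $B$ and all $K\ge2$, $M,T\ge1$ and $\mathtt{SNR}>0$, we prove that the minimax regret satisfies
$$MT\wedge(\Phi+M)\ \lesssim\ R_T^*\ \lesssim\ MT\wedge(\Phi+M\log^*K).\tag{1}$$
The two sides agree up to a constant whenever $L\le K/\log^*K$ or $M\le KT/(\log^*K)^2$. They always agree up to a factor $O(\log^*K)$. This answers **Q1**.

Our main contribution is the lower bound $MK/L$. At $\mathtt{SNR}=1/M$, it says that regret is linear for $\Omega(K)$ rounds *however large $M$ is*. In this regime a single round can reveal about $\frac12\log M$ bits on the instance, so the capacity argument of [11] does not give the result. We instead use the information-complexity proof of the disjointness lower bound, due to Bar-Yossef, Jayram, Kumar and Sivakumar [3]. Price and Woodruff [14] previously applied that framework to adaptive linear measurements. The new step is Lemma B.3, which charges each round only $O(L)$ nats, regardless of how precisely the round measures the means.

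For **Q2**, we show that the critical $\mathtt{SNR}$ has the form
$$\frac1M\,2^{\Theta(\sqrt{MK/T})};$$
Corollary 4.4 gives the precise statement. Additional clients lower the requirement until $M\approx T/K$, after which the exponential factor takes over. For example, let $M=K=T$. Then a constant $\mathtt{SNR}$ gives regret $\Theta(K^2/\log K)$, while the centralized rate $K^{3/2}$ needs $\mathtt{SNR}=2^{\Theta(\sqrt K)}$.

The matching scheme packs the reward sums of several arms into the digits of one channel symbol. Quantization was avoided in [11] because decoding errors can accumulate. In our scheme these errors are absorbed into subgaussian tails, so $\mathtt{SNR}$ need not grow with $T$.

## 2 Setup and Preliminaries

**The multi-client bandit problem over a Gaussian channel.** Round $t\in[T]$ proceeds as follows.

1. The learner selects arms $A_{t,1},\dots,A_{t,M}$ and side information $S_t$, as functions of $Y_1,\dots,Y_{t-1}$ and a random seed. These reach the clients without noise.

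2. Client $m$ receives a reward $X_{t,m}$ from arm $A_{t,m}$. Given the past and the chosen arms, these rewards are independent. The client transmits a real number $C_{t,m}(X_{t,m},S_t)$. On every instance, and for all $t$ and $m$, we require
$$\mathbb E\big[C_{t,m}(X_{t,m},S_t)^2\big]\le P.\tag{2}$$

3. The learner observes
$$Y_t=\sum_{m=1}^M C_{t,m}(X_{t,m},S_t)+Z_t,$$
where the $Z_t$ are independent $\mathcal N(0,\sigma^2)$ variables.

A *scheme* is a learner together with encoders satisfying (2). The case $M=1$ is the model of [11].

*Remark 1.* As in [11], the expectation in (2) covers all randomness, including the history and the seed. Side information is unrestricted, so it can also supply any random coins that the clients need. Clients retain no past rewards.

**Reward distributions.** A reward $X$ of arm $i$ has mean $\mu_i$, and $X-\mu_i$ is subgaussian with variance factor 1. That is, $\mathbb E e^{u(X-\mu_i)}\le e^{u^2/2}$ for all real $u$. We also assume $\mathbb EX^2\le1$. Every distribution on $[-1,1]$ qualifies.

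*Remark 2.* This is the class of [11] with $B=1$. For general $B\ge1$, the minimax regret lies between ours and $B$ times ours, because clients can divide their rewards by $B$. We do not optimize the dependence on $B$.

**Regret.** Let $\Delta_i:=\max_j\mu_j-\mu_i\in[0,2]$. The regret of a scheme is
$$R_T:=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\Delta_{A_{t,m}}\le 2MT.$$
The minimax regret $R^*_T$ is the infimum over schemes of the supremum of $R_T$ over instances. The notation $\lesssim$ hides universal constants.

**The MOSS algorithm.** We use the following guarantee for the algorithm of Audibert and Bubeck [2].

**Lemma 2.1** ([9, Theorem 9.1], rescaled). *In an ordinary $K$-armed bandit whose centered rewards are subgaussian with known variance factor $v$, MOSS has regret at most $39\sqrt{vKT}+\sum_i\Delta_i$ over $T$ rounds.*

## 3 Information-Theoretic Lower Bound

**Theorem 3.1.** *There is a universal constant $c>0$ such that, for all $K\ge2$, $M,T\ge1$ and $\mathtt{SNR}>0$,*
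$$R_T^*\ge c\,\big(MT\wedge(\Phi+M)\big).$$

The theorem combines two results, one for each term of $\Phi$. All three are proved in Appendix B.

**Proposition 3.2.** *We have*
$$R_T^*\ge\frac{MT}{4}\wedge\frac1{128}\sqrt{KT\left(M\vee\frac1{\mathtt{SNR}}\right)}.$$

**Theorem 3.3.** *Fix a scheme and an integer $N$ with $1\le N\le T\wedge(10^{-4}K/L)$. There is an instance with rewards in $\{-1,1\}$ for which:*

- *the best mean exceeds every other mean by at least $1/8$;*
- *in expectation, at least half of the $MN$ pulls in the first $N$ rounds go to suboptimal arms.*

*Remark 3.* The usual hard instances cannot prove Theorem 3.3. Suppose that one arm has mean $1/2$ and the others have mean $0$. If $\mathtt{SNR}\ge1/M$, one round estimates the average mean of any set of arms to within $O(M^{-1/2})$. For $M\gg K^2\log K$, bisection then finds the good arm in $O(\log K)$ rounds. The difficulty must come from suboptimal arms whose means are themselves unknown.

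The proof of Theorem 3.3 has three ideas.

First, we write the mean vector as the average of two vectors, each of which encodes a subset of $[K]$. The best arm is the common element of the two subsets. Each pull can be generated from one of the two vectors, so the game becomes a two-party protocol for disjointness.

Second, each party's contribution to $Y_t$ is a linear function of its vector plus sampling noise. The linear part can have power of order $M^2P$. The sampling noise has power at most $MP$, so it carries only $O(L)$ nats.

Third, we perturb the means by small truncated Gaussian variables. This masks the fine digits of every linear measurement. In an amortized sense, each measurement then reveals only $O(1)$ nats about the subsets.

## 4 Bandit Algorithms over a Gaussian Multiple-Access Channel

### 4.1 Our Encoding Algorithm: PACK

Assume $M\,\mathtt{SNR}\ge2$. Given a set $J$ of arms and an integer $n\ge4$, the procedure $\mathtt{PACK}(J,n)$ estimates each mean in $J$ from $n$ pulls. Decoding integer sums directly from a superposition is a familiar idea; see [13, 6]. Put
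$$g:=\left\lfloor\frac Mn\right\rfloor\wedge\left\lfloor\frac{\log(M\,\mathtt{SNR})}{8\log n}\right\rfloor .$$

**Digital mode ($g\ge1$).** Process $J$ in groups of at most $g$ arms, with one round per group. Let $q(x)$ be the integer in $[-n^2,n^2]$ nearest to $nx$. The arm in position $p\in\{0,\dots,g-1\}$ is pulled by $n$ clients, each of which sends $\sigma n^{4p+1}q(X)$. If $Q_p$ is the sum of their values $q(X)$, then
$$\frac{Y_t}{\sigma n}=\sum_p n^{4p}Q_p+\frac{Z_t}{\sigma n}.$$
The learner rounds this to an integer and expands it in base $n^4$, with digits in $[-n^3,n^3]$. Such an expansion is unique because $2n^3<n^4$. If none exists, the learner uses zeros. The estimate for position $p$ is its digit divided by $n^2$.

**Analog mode ($g=0$).** Process one arm at a time, spreading its $n$ pulls over $\lceil n/M\rceil$ rounds. In a round with $n'$ of these pulls, each participating client sends $\sqrt{MP/n'}\,X$, and the learner multiplies $Y_t$ by $\sqrt{n'/(MP)}$. The estimate is the sum of these values divided by $n$.

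In both modes, estimates are clipped to $[-1,1]$. The remaining clients are *idle* and transmit zero. In every round, the learner assigns roles to clients by a fresh uniform permutation.

**Lemma 4.1.** *$\mathtt{PACK}(J,n)$ satisfies (2) and uses at most*
$$1+|J|\left(\frac{2n}{M}+\frac{32\log n}{L}\right)\tag{3}$$
*rounds. Conditionally on the history before the call, each estimate satisfies*
$$\Pr(|\hat\mu_i-\mu_i|>\varepsilon)\lesssim e^{-n\varepsilon^2/8}\qquad\text{for all }\varepsilon>0.\tag{4}$$

*Proof.* The total energy in a digital round is at most
$$\sum_{p<g}n\cdot\sigma^2n^{8p+2}\cdot n^4\le\sigma^2n^{8g}\le MP.$$
The expected total energy in an analog round is also at most $MP$. The random permutation divides this equally among the clients, which gives (2).

In digital mode, the number of rounds is $\lceil|J|/g\rceil$, and $\lfloor u\rfloor\ge u/2$ for $u\ge1$. In analog mode it is at most $|J|(1+n/M)$, and $g=0$ implies $1<n/M+8\log n/\log(M\,\mathtt{SNR})$. Both cases give (3), since $\log(M\,\mathtt{SNR})\ge L/2$.

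In analog mode, the error before clipping is subgaussian with variance factor $1/n+1/(nM\,\mathtt{SNR})\le2/n$, so (4) holds.

In digital mode, the estimate before clipping is within $1/(2n)$ of the arm's sample mean, unless $|Z_t|\ge\sigma n/2$ or one of its rewards exceeds $n$ in absolute value. These exceptions have probability at most
$$2e^{-n^2/8}+2ne^{-(n-1)^2/2}\lesssim e^{-n}.$$
This proves (4) for $1/n\le\varepsilon\le2$. For smaller $\varepsilon$ the bound is trivial, and for larger $\varepsilon$ it follows from clipping. ∎

### 4.2 Warm-up: Averaging over the Air

**Theorem 4.2.** *For every $\mathtt{SNR}>0$, there is a scheme that satisfies, on all instances,*
$$R_T\le39\sqrt{KT\left(M+\frac1{\mathtt{SNR}}\right)}+2MK.$$

*Proof.* All clients pull the same arm and send $\sqrt P X$. Then $Y_t/(M\sqrt P)$ is an unbiased observation of that arm's mean, with variance factor $v=1/M+1/(M^2\mathtt{SNR})$. Run MOSS on these observations and multiply the bound of Lemma 2.1 by $M$. ∎

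When $M\,\mathtt{SNR}<2$, we have $L<2$, so this scheme already matches Theorem 3.1.

### 4.3 The TOUR Bandit Algorithm

For larger $\mathtt{SNR}$, we must shorten the initial period from $K$ rounds to about $K/L$. Digital mode explores many arms at once, but it may leave most clients idle. These clients still incur regret. We therefore maintain a *leader* for them to pull, and improve it in every epoch.

Each leader is chosen by a tournament with a tower-shaped schedule, following Agarwal et al. [1]. Arms are then eliminated by comparison with the leader, as in Karnin, Koren and Somekh [8].

Let $\kappa_0=1$ and $\kappa_{r+1}=2^{\kappa_r}$. Let $r^*$ be the least $r$ with $\kappa_r^6\ge K$, so that $1\le r^*\le\log^*K$. Define
$$k_r:=\left\lceil\frac K{\kappa_r^6}\right\rceil,\qquad \ell^*:=1\vee\left\lceil\frac12\log\frac{MT}K\right\rceil,\qquad\gamma_\ell:=2^{-\ell}\,2^{(\ell^*-\ell)/2}.$$

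> **Algorithm 1: TOUR with PACK encoding** (halted after round $T$)
>
> Set $\mathcal A_1=[K]$ and $i_0=1$. For each epoch $\ell=1,\dots,\ell^*$, idle clients pull $i_{\ell-1}$ while the following steps are run.
>
> 1. **Tournament.** Set $J_0=\mathcal A_\ell$. For $r=0,\dots,r^*-1$, run $\mathtt{PACK}(J_r,4^\ell\kappa_r^2)$, and let $J_{r+1}$ consist of the $k_{r+1}\wedge|J_r|$ arms with the largest estimates. The leader $i_\ell$ is the single arm in $J_{r^*}$.
>
> 2. **Elimination.** Run $\mathtt{PACK}(\mathcal A_\ell,4^\ell)$ and set $\mathcal A_{\ell+1}=\{i\in\mathcal A_\ell:\hat\mu_i\ge\hat\mu_{i_\ell}-\gamma_\ell\}$.
>
> After the last epoch, all clients pull $i_{\ell^*}$ and transmit zero.

The horizon affects the thresholds $\gamma_\ell$ but not the sample sizes. Early epochs therefore need few digits per arm, even when $T$ is large.

**Theorem 4.3.** *If $M\,\mathtt{SNR}\ge2$, then Algorithm 1 satisfies (2) and, on all instances,*
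$$R_T\lesssim\sqrt{KMT}+\frac{MK}{L}+M\log^*K.$$

The proof is in Appendix A. Theorems 3.1, 4.2 and 4.3 together give (1).

**Corollary 4.4.** *Let $c$ be the constant in Theorem 3.1.*

1. *If $\mathtt{SNR}\ge M^{-1}2^{\sqrt{MK/T}}$ and $KT\ge M(\log^*K)^2$, then $R_T^*\lesssim\sqrt{KMT}$.*
2. *If $R_T^*\le A\sqrt{KMT}$ and $MT>(A/c)^2K$, then*
$$M\,\mathtt{SNR}\ge\left(\frac cA\right)^2\qquad\text{and}\qquad\log(2+M\,\mathtt{SNR})\ge\frac cA\sqrt{\frac{MK}T}.$$

*Proof.* Part 1 follows by substitution in (1). In part 2 we have $A\sqrt{KMT}<cMT$, so Theorem 3.1 forces $c\Phi\le A\sqrt{KMT}$. Apply this inequality to each term of $\Phi$. ∎

## 5 Concluding Remarks

Superposition lets $M$ clients measure one mean very accurately, and this determines the regret over long horizons. It is much less useful for searching among arms, where $M$ clients gain at most a factor of order $\log(2+M\,\mathtt{SNR})$ over trying the arms one at a time.

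We have not determined whether the term $M\log^*K$ is necessary when $L>K/\log^*K$, nor the joint dependence on $M$ and a growing $B$. Our lower bound also relies on clients being memoryless, since a client that combines two rewards can mix the inputs of the two parties. It would be interesting to know how much memory is needed to escape it.

## A Proof of Theorem 4.3 (Regret Bound of TOUR)

The power constraint follows from Lemma 4.1. If $MT<K$, then $R_T\le2MT\le2\sqrt{KMT}$. So assume $MT\ge K$, which gives
$$\sqrt{MT/K}\le2^{\ell^*}\le2\sqrt{MT/K}.$$
Gaps are nonnegative, so it suffices to bound the regret of running all epochs to completion and then pulling $i_{\ell^*}$ for $T$ further rounds. Write $\|\cdot\|_2$ for the $L_2$ norm of a random variable, and let $\mu^{(\ell)}:=\max_{i\in\mathcal A_\ell}\mu_i$.

**Step 1: the tournament.** In epoch $\ell$, let $\Lambda_r:=\max_{i\in J_r}\mu_i-\max_{i\in J_{r+1}}\mu_i$. If $\Lambda_r>2\varepsilon$, then either the best arm of $J_r$ has estimation error above $\varepsilon$, or all $k_{r+1}$ retained arms do. Apply (4), together with Markov's inequality for the number of arms with such an error. Since $K/k_{r+1}\le2^{6\kappa_r}$,
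$$\Pr(\Lambda_r>2\varepsilon)\lesssim2^{6\kappa_r}\exp\big(-4^\ell\kappa_r^2\varepsilon^2/8\big).$$
This step needs no independence between estimates. Integrating the tail, capped at 1, gives $\|\Lambda_r\|_2\lesssim2^{-\ell}\kappa_r^{-1/2}$. Summing over $r$,
$$\|\mu^{(\ell)}-\mu_{i_\ell}\|_2\lesssim2^{-\ell}.\tag{5}$$

**Step 2: the leader.** The leader survives elimination, so $0\le\mu^{(\ell)}-\mu^{(\ell+1)}\le\mu^{(\ell)}-\mu_{i_\ell}$. The middle quantity vanishes unless the best arm of $\mathcal A_\ell$ is eliminated. That requires an error above $\gamma_\ell/2$ in its estimate or in the leader's. Conditionally on the tournament, (4) bounds the probability of this by a constant times $\exp(-2^{\ell^*-\ell}/32)$. Hence
$$\sum_{\ell\le\ell^*}\|\mu^{(\ell)}-\mu^{(\ell+1)}\|_2\lesssim\sum_{\ell\le\ell^*}2^{-\ell}\exp\big(-2^{\ell^*-\ell}/64\big)\lesssim2^{-\ell^*}.$$
Together with (5) and $\Delta_{i_0}\le2$, this gives
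$$\|\Delta_{i_\ell}\|_2\lesssim2^{-\ell}\qquad(0\le\ell\le\ell^*).\tag{6}$$

**Step 3: transmitting clients.** Every $i\in\mathcal A_{\ell+1}$ satisfies
$$\Delta_i\le\Delta_{i_\ell}+\gamma_\ell+|\hat\mu_i-\mu_i|+|\hat\mu_{i_\ell}-\mu_{i_\ell}|.$$
Since $2^{-\ell}\le\gamma_\ell=2^{3/2}\gamma_{\ell+1}$, it follows from (4) and (6) that
$$\mathbb E\sum_{i\in\mathcal A_\ell}\Delta_i^2\lesssim K\gamma_\ell^2.$$
This also holds for $\ell=1$, because $\gamma_1\ge1/2$.

For $r<r^*$ we have $|J_r|\le k_r\le2K/\kappa_r^6$. Cauchy–Schwarz therefore gives $\mathbb E\sum_{i\in J_r}\Delta_i\lesssim K\gamma_\ell/\kappa_r^3$. The elimination step makes the same pulls as stage $r=0$. Thus the total regret of transmitting clients is at most a constant times
$$\sum_{\ell\le\ell^*}\sum_{r<r^*}4^\ell\kappa_r^2\,\frac{K\gamma_\ell}{\kappa_r^3}\lesssim K\sum_{\ell\le\ell^*}2^{(\ell+\ell^*)/2}\lesssim\sqrt{KMT}.$$

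**Step 4: idle clients.** By (3), the length of epoch $\ell$ is always at most a constant times
$$r^*+\sum_{r<r^*}\frac K{\kappa_r^6}\left(\frac{4^\ell\kappa_r^2}M+\frac{\ell+\log\kappa_r}L\right)\lesssim\log^*K+\frac{K4^\ell}M+\frac{K\ell}L.$$
By (6), the total regret of idle clients is at most a constant times
$$\sum_{\ell\le\ell^*}2^{-\ell}\left(M\log^*K+K4^\ell+\frac{MK\ell}L\right)\lesssim M\log^*K+\sqrt{KMT}+\frac{MK}L.$$
Finally, the rounds after the last epoch contribute at most $MT\,\mathbb E\Delta_{i_{\ell^*}}\lesssim\sqrt{KMT}$. ∎

## B Proof of Theorem 3.1 (Lower Bound)

Divergences and mutual informations are in nats. The Hellinger distance $h$ is defined by $h^2(p,q):=1-\int\sqrt{pq}$. It is a metric, it obeys data processing, and its square is subadditive over products. We also use the standard inequalities
$$\mathrm d_{\rm TV}^2(p,q)\le2h^2(p,q)\le D(p\|q)\le\chi^2(p\|q).$$

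All instances below have rewards in $\{-1,1\}$. Every function on this set is affine, so
$$C_{t,m}(X_{t,m},S_t)=a_{t,m}X_{t,m}+b_{t,m},$$
where the coefficients are determined by the seed and $Y_1,\dots,Y_{t-1}$. The conditional second moment is at least the conditional variance. Hence (2) implies
$$\mathbb E\big[a_{t,m}^2(1-\mu_{A_{t,m}}^2)\big]\le P.\tag{7}$$

### B.1 Proof of Proposition 3.2

We need two lemmas, proved in Appendix C. The second is a form of the sequential subadditivity of Hellinger distance; compare [4].

**Lemma B.1.** *Let $X,X'\in\{-1,1\}$ have means $0$ and $\Delta\in[0,1]$, and let $Z\sim\mathcal N(0,\sigma^2)$ be independent of them. The laws of $aX+Z$ and $aX'+Z$ are at Hellinger distance at most $\Delta|a|/\sigma$.*

**Lemma B.2.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a seed and a sequence $Y_1,\dots,Y_T$. Suppose that the seed has the same law under both, and that $Y_t$ has positive conditional densities $p_t$ and $q_t$ given the seed and the past. Then*
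$$\mathrm d_{\rm TV}(\mathbb P,\mathbb Q)\le\frac18+128\,\mathbb E_{\mathbb P}\sum_{t=1}^Th^2(p_t,q_t).$$

Let $\mathbb P_0$ be the law of the seed and the outputs when all means are zero. Let $\mathbb P_j$ be this law when arm $j$ instead has mean $\Delta$. Let $h_{t,j}$ be the Hellinger distance between the two conditional laws of $Y_t$, and put $G_{t,j}:=\{m:A_{t,m}=j\}$.

Data processing and subadditivity give $h_{t,j}^2\le\Delta^2|G_{t,j}|$.

For a second bound, change the reward laws of the clients in $G_{t,j}$ one at a time. At each change, the other clients contribute the same independent summand to both laws. By Lemma B.1, the triangle inequality and Cauchy–Schwarz,
$$h_{t,j}^2\le\frac{\Delta^2}{\sigma^2}\Big(\sum_{m\in G_{t,j}}|a_{t,m}|\Big)^2\le\frac{\Delta^2M}{\sigma^2}\sum_{m\in G_{t,j}}a_{t,m}^2 .$$
Sum each bound over $t$ and $j$, and use (7) under $\mathbb P_0$:
$$\sum_{j=1}^K\mathbb E_0\sum_{t=1}^Th_{t,j}^2\le\Delta^2T\,(M\wedge M^2\mathtt{SNR}).$$
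Now choose
$$\Delta=1\wedge\frac1{32}\sqrt{\frac K{T(M\wedge M^2\mathtt{SNR})}}.$$
By Lemma B.2, the average of $\mathrm d_{\rm TV}(\mathbb P_0,\mathbb P_j)$ over $j$ is at most $1/4$.

Let $F_j$ be the fraction of pulls given to arm $j$. Since $\sum_jF_j=1$, we obtain $\frac1K\sum_j\mathbb E_jF_j\le\frac1K+\frac14\le\frac34$. Some instance therefore has regret at least $\Delta MT/4$, which is the claimed bound. ∎

### B.2 Proof of Theorem 3.3

We consider only the first $N$ rounds. The hypothesis implies $K\ge10^4$.

**The instances.** Given $x=(x^1,x^2)\in\{0,1\}^K\times\{0,1\}^K$, define
$$\theta^s:=\frac{x^s}2+\zeta^s\quad(s=1,2),\qquad\mu:=\frac{\theta^1+\theta^2}2.$$
The $2K$ coordinates of $\zeta^1,\zeta^2$ are independent. Each is an $\mathcal N(0,\tau^2)$ variable with $\tau=1/64$, conditioned to lie in $[-1/16,1/16]$. Thus all coordinates of $\theta^1,\theta^2,\mu$ have absolute value at most $9/16$.

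If $j$ is the only index with $x_j^1=x_j^2=1$, then
$$\mu_j\ge\frac7{16}\qquad\text{and}\qquad\mu_i\le\frac5{16}\quad(i\ne j).\tag{8}$$

**A two-party simulation.** In each round, assign each client to side 1 or side 2 by an independent fair coin. Let $G_t^s$ be the set of clients on side $s$. A client $m\in G_t^s$ receives a reward in $\{-1,1\}$ with mean $\theta^s_{A_{t,m}}$.

With $\mathbf e_i$ denoting the standard basis vectors, define
$$w_t^s:=\sum_{m\in G_t^s}a_{t,m}\mathbf e_{A_{t,m}},\qquad\xi_t^s:=\sum_{m\in G_t^s}a_{t,m}\big(X_{t,m}-\theta^s_{A_{t,m}}\big).$$
Side $s$ announces the two numbers
$$U_t^s:=\langle w_t^s,\theta^s\rangle+Z_t^s,\qquad V_t^s:=\xi_t^s+\tilde Z_t^s,$$
where the noise variables are independent $\mathcal N(0,\rho^2)$ with $\rho=\sigma/2$. The learner is given only
$$Y_t=\sum_mb_{t,m}+\sum_{s=1}^2(U_t^s+V_t^s).\tag{9}$$
The learner does not see the coins. For fixed $\theta^1,\theta^2$, the arms, rewards and outputs therefore have exactly the same law as in the original game with means $\mu$.

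Let $\omega$ consist of the seed and all the coins. The *transcript* $\Pi$ consists of $\omega$ and all announcements. Write $\mathbb P_x$ for its law given $x$.

By (9), the round-$t$ arms, coefficients and vectors $w_t^s$ are functions of $\omega$ and the earlier announcements. Given these and $\theta^1,\theta^2$, the four new announcements are independent, and the law of those from side $s$ involves only $\theta^s$. Hence the density of $\Pi$ given $\theta^1,\theta^2$, with respect to the law of $\omega$ times Lebesgue measure, factors as
$$f^1(\Pi;\theta^1)\,f^2(\Pi;\theta^2).\tag{10}$$

The following lemma, proved in Appendix C, is the main estimate.

**Lemma B.3.** *There is a law $\bar{\mathbb Q}$ on transcripts such that, for every $x$,*
$$D(\mathbb P_x\|\bar{\mathbb Q})\le\frac K{512}+19NL.$$

Since $N\le10^{-4}K/L$, the right side is at most $K/256$.

**Disjointness.** We now follow the argument of [3]. Let $d\in\{1,2\}^K$ and $z\in\{0,1\}^K$ be independent and uniform. For each $i$, set $x_i^{d_i}=z_i$, and set the other side's $i$th bit to zero. The $z_j$ are independent given $d$, so
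$$\sum_{j=1}^KI(z_j;\Pi\mid d)\le I(z;\Pi\mid d)\le\mathbb E\,D(\mathbb P_x\|\bar{\mathbb Q})\le\frac K{256}.\tag{11}$$

Fix $j$ and $d_{-j}=(d_i)_{i\ne j}$. For $\alpha,\beta\in\{0,1\}$, let $p_{\alpha\beta}$ be the density of $\Pi$ when $(x_j^1,x_j^2)=(\alpha,\beta)$ and the other bits are drawn conditionally on $d_{-j}$. In this experiment $\theta^1$ and $\theta^2$ are independent. By (10), $p_{\alpha\beta}$ has the form $f_\alpha^1f_\beta^2$. Thus $p_{00}p_{11}=p_{10}p_{01}$, and so
$$h(p_{00},p_{11})=h(p_{10},p_{01}).\tag{12}$$

If a fair bit selects between densities $p$ and $q$, and $\bar p=(p+q)/2$, then the bit's mutual information with the sample is
$$\tfrac12D(p\|\bar p)+\tfrac12D(q\|\bar p)\ge h^2(p,\bar p)+h^2(q,\bar p)\ge\tfrac12h^2(p,q).$$
Apply this for each of the two values of $d_j$. The triangle inequality and (12) then give
$$\begin{aligned}I(z_j;\Pi\mid d)&\ge\tfrac14\,\mathbb E_{d_{-j}}\big[h^2(p_{00},p_{10})+h^2(p_{00},p_{01})\big]\\&\ge\tfrac18\,\mathbb E_{d_{-j}}h^2(p_{00},p_{11})\ \ge\ \tfrac1{16}\,\mathbb E_{d_{-j}}\mathrm d_{\rm TV}^2(p_{00},p_{11}).\end{aligned}$$
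By (11) and Jensen's inequality, the average of $\mathrm d_{\rm TV}(p_{00},p_{11})$ over $j$ and $d_{-j}$ is at most $1/4$.

Let $F_j\in[0,1]$ be the fraction of the $MN$ pulls given to arm $j$. This is a function of $\Pi$. Under the distribution of $(d,z)$ above,
$$\mathbb E_{d_{-j}}\mathbb E_{p_{00}}F_j=\mathbb E[F_j\mid z_j=0]\le2\,\mathbb EF_j.$$
Since $\sum_jF_j=1$, it follows that
$$\frac1K\sum_{j=1}^K\mathbb E_{d_{-j}}\mathbb E_{p_{11}}F_j\le\frac2K+\frac14\le\frac12.$$
Every instance in the mixture defining $p_{11}$ satisfies (8). For some $j$, one of these instances has $\mathbb EF_j\le1/2$. ∎

### B.3 Combining the Bounds

Give a uniformly random arm the constant reward $1$, and all other arms the constant reward $-1$. The first round then has average regret $2M(1-1/K)\ge M$, so $R_T^*\ge M$.

Next, let $N=T\wedge\lfloor10^{-4}K/L\rfloor$. If $N\ge1$, Theorem 3.3 gives $R_T^*\ge MN/16$. If $N=0$, then $K/L<10^4$ and we use $R_T^*\ge M$. In both cases $R_T^*\gtrsim MT\wedge(MK/L)$.

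Averaging these two bounds with Proposition 3.2 proves Theorem 3.1. ∎

## C Proofs of Intermediary Results in the Proof of Theorem 3.1

### Proof of Lemma B.1

Let $p$ be the density of $Y=aX+Z$. The density of $aX'+Z$ is $p(y)\big(1+\Delta\tanh(ay/\sigma^2)\big)$. Using $h^2\le\chi^2/2$ and $\tanh^2u\le1\wedge u^2$, we get
$$h^2\le\frac{\Delta^2}2\,\mathbb E\tanh^2\frac{aY}{\sigma^2}\le\frac{\Delta^2}2\left(1\wedge\frac{a^2(a^2+\sigma^2)}{\sigma^4}\right)\le\frac{\Delta^2a^2}{\sigma^2}.$$
The last step follows by treating $|a|\le\sigma$ and $|a|>\sigma$ separately. ∎

### Proof of Lemma B.2

Let $\eta=1/128$ and $h_t=h(p_t,q_t)$. Note that $h_t$ is determined before $Y_t$ is observed. Define a law $\mathbb Q'$ by the conditional densities $q_t'=q_t$ if $\sum_{i\le t}h_i^2\le\eta$, and $q_t'=p_t$ otherwise. The numbers $\delta_t:=h^2(p_t,q_t')$ sum to at most $\eta$ on every path.

Each $\sqrt{p_tq_t'}/(1-\delta_t)$ is a conditional density. Under the law that these densities define, the expectation of $\prod_t(1-\delta_t)$ equals $1-h^2(\mathbb P,\mathbb Q')$. The product is at least $1-\eta$. Hence $\mathrm d_{\rm TV}(\mathbb P,\mathbb Q')\le\sqrt{2\eta}=1/8$.

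The laws $\mathbb Q$ and $\mathbb Q'$ have the same density on $G=\{\sum_th_t^2\le\eta\}$. So, for every event $E$,
$$\mathbb Q(E)\ge\mathbb Q'(E\cap G)\ge\mathbb P(E)-\mathbb P(G^c)-\tfrac18.$$
Markov's inequality for $\mathbb P(G^c)$ completes the proof. ∎

### Proof of Lemma B.3

We define two auxiliary laws on transcripts. Under both, $\omega$ has its original law, and $U_t^s=\langle w_t^s,\theta^s\rangle+Z_t^s$ as before. Each $V_t^s$ is replaced by an independent $\mathcal N(0,\rho^2+MP)$ variable, and the learner is still run on (9). The two laws differ only in the priors of the independent vectors $\theta^1,\theta^2$:

- Under $\mathbb Q_x$, we take $\theta^s\sim\mathcal N(x^s/2,\tau^2I_K)$, without truncation.
- Under $\bar{\mathbb Q}$, we take $\theta^s\sim\mathcal N(0,\lambda^2I_K)$, with $\lambda=32$.

Neither experiment generates rewards, so unbounded values of $\theta^s$ cause no difficulty. We bound the two terms in
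$$D(\mathbb P_x\|\bar{\mathbb Q})=D(\mathbb P_x\|\mathbb Q_x)+\mathbb E_{\mathbb P_x}\ln\frac{d\mathbb Q_x}{d\bar{\mathbb Q}}.\tag{13}$$

**Step 1: the sampling noise.** All instances in the mixture $\mathbb P_x$ satisfy $1-\mu_i^2\ge1/2$. Thus (7) gives $\mathbb Ea_{t,m}^2\le2P$. The summands of $\xi_t^s$ are conditionally independent and centered. The round-$t$ coins are independent of the round-$t$ coefficients. Therefore
$$\mathbb E(\xi_t^s)^2\le\frac12\sum_m\mathbb Ea_{t,m}^2\le MP.$$
By convexity, the expected divergence of the conditional law of $V_t^s$ from its replacement is at most
$$\begin{aligned}\mathbb E\,D\big(\mathcal N(\xi_t^s,\rho^2)\,\big\|\,\mathcal N(0,\rho^2+MP)\big)&=\frac12\ln\Big(1+\frac{MP}{\rho^2}\Big)+\frac{\mathbb E(\xi_t^s)^2-MP}{2(\rho^2+MP)}\\&\le\frac12\ln(1+4M\,\mathtt{SNR})\ \le\ L.\end{aligned}$$

Each coordinate of the prior is truncated at four standard deviations. It therefore contributes $-\ln\Pr(|\mathcal N(0,1)|\le4)<1/2048$ to the divergence between the priors. The conditional laws of $U_t^s$ agree in the two experiments.

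Apply the chain rule to $(\theta^1,\theta^2,\Pi)$, and then discard $\theta^1,\theta^2$ by data processing. This gives
$$D(\mathbb P_x\|\mathbb Q_x)\le\frac K{1024}+2NL.\tag{14}$$

**Step 2: the linear measurements.** Fix a transcript. It determines the $N\times K$ matrices $W^s$ with rows $w_t^s$, and the vectors $U^s=(U_t^s)_{t\le N}$.

Let $\varphi(\,\cdot\,;m,\Sigma)$ denote the Gaussian density with mean $m$ and covariance $\Sigma$. In either auxiliary experiment, the likelihood of this transcript is $\prod_s\varphi(U^s;W^s\theta^s,\rho^2I_N)$ times a common factor that does not involve $\theta^1,\theta^2$. The rows were chosen adaptively, but they are constants once the transcript is fixed. Integrating over the Gaussian priors therefore gives
$$\frac{d\mathbb Q_x}{d\bar{\mathbb Q}}=\prod_{s=1}^2\frac{\varphi(U^s;W^sx^s/2,\Sigma_\tau^s)}{\varphi(U^s;0,\Sigma_\lambda^s)},\qquad\Sigma_u^s:=u^2W^s(W^s)^\top+\rho^2I_N.$$
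We have $\Sigma_\lambda^s\preceq(\lambda/\tau)^2\Sigma_\tau^s$, and the exponent in each numerator is nonpositive. Hence
$$\ln\frac{d\mathbb Q_x}{d\bar{\mathbb Q}}\le2N\ln\frac\lambda\tau+\frac12\sum_{s=1}^2(U^s)^\top(\Sigma_\lambda^s)^{-1}U^s.\tag{15}$$

We bound the quadratic forms along each path of the true experiment. Fix $s$, and put
$$H:=[\,\lambda W^s\ \ \rho I_N\,],\qquad v:=\big(\theta^s/\lambda,\ Z_1^s/\rho,\dots,Z_N^s/\rho\big).$$
Then $U^s=Hv$ and $\Sigma_\lambda^s=HH^\top$. The matrix $H^\top(HH^\top)^{-1}H$ is an orthogonal projection, so
$$(U^s)^\top(\Sigma_\lambda^s)^{-1}U^s\le\|v\|^2\le\frac K{\lambda^2}+\sum_{t=1}^N\frac{(Z_t^s)^2}{\rho^2}.$$
Taking expectations in (15), with $\lambda=32$ and $\lambda/\tau=2048$, we obtain
$$\mathbb E_{\mathbb P_x}\ln\frac{d\mathbb Q_x}{d\bar{\mathbb Q}}\le2N\ln2048+\frac K{1024}+N\le\frac K{1024}+17N.\tag{16}$$
Substituting (14) and (16) into (13), and using $L\ge1$, proves the lemma. ∎
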